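# Ritz values on real subspaces, similarity to a contraction, and projection methods for T-Sylvester equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection methods for real T-Sylvester equations compress a real matrix $M$ to real subspaces. Their solvability, however, is guaranteed through the field of values, which involves all complex subspaces. We ask what follows from the Ritz values that real subspaces alone can produce. If these lie in the closed unit disk, the numerical radius of $M$ can be as large as $\sqrt2$, so the theorems of Berger and of Okubo and Ando do not apply. We prove that nevertheless, in every dimension, $\|p(M)\|_2\le(2+\sqrt3)\max_{|z|\le1}|p(z)|$ for all real polynomials $p$, and that $M$ is similar to a contraction through a real matrix with condition number at most $6+\sqrt{37}$. Neither constant can be taken below $1+\sqrt2$. The polynomial bound extends to every Jordan domain, convex or not, that has an analytic boundary and is symmetric about the real axis. The constant then depends only on the domain, and this dependence is unavoidable. When the Ritz values lie in the open unit disk, we deduce explicit error bounds for Krylov projection methods for T-Sylvester equations.

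**Key words.** Ritz values, field of values, power boundedness, similarity to a contraction, spectral sets, T-Sylvester equation

**AMS subject classification.** 15A60, 47A25, 65F10, 15A24

## 1 Introduction

The question studied in this paper comes from the real T-Sylvester equation

$$AX+X^TB=C,\qquad A,B,C\in\mathbb R^{n\times n},\tag{1.1}$$

with $B$ nonsingular. The projection methods of Dopico, González, Kressner, and Simoncini [9] replace (1.1) by a small equation of the same type. That equation is governed by a compression $W^TMW$ of $M=AB^{-T}$, where $W$ is real and has orthonormal columns. By [9, Theorem 4.1], all compressed equations are uniquely solvable if the field of values $\mathcal F(M)$ lies in the open unit disk. The proof uses $\mathcal F(M)$ only as an enclosure of the *real Ritz set*

$$\mathcal R(M)=\bigcup\big\{\operatorname{spec}(W^TMW):\ W\in\mathbb R^{n\times k},\ W^TW=I_k,\ 1\le k\le n\big\}.\tag{1.2}$$

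The points of $\mathcal R(M)$ are in general complex; it is the subspaces that are real. Complex subspaces would give all of $\mathcal F(M)$, but the methods never use them. For a right-hand side of rank one, every point of $\mathcal R(M)$ can already occur in the first block Krylov step. It is thus natural to ask whether $\mathcal R(M)$, like $\mathcal F(M)$, controls the powers and polynomials of $M$ independently of $n$.

The theory for $\mathcal F(M)$ is well developed. If $\mathcal F(M)$ lies in the closed unit disk, then $\|M^k\|_2\le2$ by Berger's theorem [2], and Okubo and Ando [13] showed that $M$ is similar to a contraction with condition number at most $2$. General convex sets were treated in [8, 7]. Crouzeix's conjectured constant $2$ was recently established in [10, 11], and its matrix-valued version in [14]. All these results rest on a positivity property of the Hermitian part of the resolvent, which the extensions in [6] relax to an integrable lower bound. Neither property is available under a hypothesis on $\mathcal R(M)$ (Example 2.3). If $\mathcal R(M)$ lies in the unit disk, applying the known results to $\mathcal F(M)$ only gives $\|M^k\|_2\le2\cdot2^{k/2}$ in general. The location of Ritz values has been studied in [5, 12], but we know of no earlier dimension-free bound on powers in terms of $\mathcal R(M)$.

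In this work we answer the question affirmatively. If $\mathcal R(M)$ lies in the closed unit disk, then real polynomials of $M$ are bounded with constant $2+\sqrt3$ (Theorem 4.1), and $M$ is similar to a contraction with condition number at most $6+\sqrt{37}$ (Theorem 5.2). The classical constant $2$ fails in both statements. Theorem 6.2 extends the polynomial bound to Jordan domains with analytic boundary that are symmetric about the real axis. Section 7 returns to (1.1).

The main new observation is that the *skew-symmetric* part of the resolvent remains under control although the Hermitian part does not. On each real plane it is a sum of two analytic functions, defined by the roots of a quadratic equation, that take values in opposite half-planes.

**Notation.** The open unit disk is $\mathbb D$, the spectral radius is $\rho(M)$, and
$$w(M)=\max_{\lambda\in\mathcal F(M)}|\lambda|,\qquad w_{\mathbb R}(M)=\max_{\lambda\in\mathcal R(M)}|\lambda|.$$
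Vector norms are Euclidean. The spectral, Frobenius, and trace norms are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. The imaginary part of a matrix is taken entrywise. A *real polynomial* has real coefficients, and $\|p\|_\Omega$ is the maximum of $|p|$ on $\overline\Omega$. We write $\operatorname{av}_t f=\frac1{2\pi}\int_0^{2\pi}f(te^{i\theta})\,d\theta$. Throughout, $M\in\mathbb R^{n\times n}$ and $n\ge2$.

## 2 Preliminaries, relation to the field of values, and examples

We begin by showing that lines and planes determine the real Ritz set.

**Lemma 2.1.** *It suffices to take $k\le2$ in (1.2). Moreover, $w_{\mathbb R}(M)\le1$ if and only if*

(a) *$|x^TMx|\le1$ for all real unit vectors $x$, and*

(b) *$\det(W^TMW)\le1$ for all $W\in\mathbb R^{n\times2}$ with $W^TW=I_2$.*

*Proof.* A real eigenvalue of a real compression has a real eigenvector, so it equals some $x^TMx$. For a nonreal eigenvalue $\lambda$, the real and imaginary parts of an eigenvector span an invariant plane of the compression. The compression to this plane has eigenvalues $\lambda,\bar\lambda$ and determinant $|\lambda|^2$. This proves the first claim and the sufficiency of (a) and (b). Their necessity is clear. □

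**Proposition 2.2.** *We have $\rho(M)\le w_{\mathbb R}(M)\le w(M)\le\sqrt2\,w_{\mathbb R}(M)$ and $\|M\|_2\le(1+\sqrt2)\,w_{\mathbb R}(M)$.*

*Proof.* The first two inequalities are immediate. For the others, we may assume by scaling that $w_{\mathbb R}(M)\le1$. Every complex vector lies in the complexification of a real plane. In a suitable orthonormal basis, the compression to that plane is
$$\begin{bmatrix}c+a&k\\-k&c-a\end{bmatrix},\qquad |c|+|a|\le1,\quad k^2\le1+a^2-c^2 .$$
Its Rayleigh quotients are $c+a\xi+ik\eta$ with $\xi^2+\eta^2\le1$. Their squared moduli are at most
$$1+a^2+2ac\xi-(1-c^2)\xi^2\le1+(|a|+|c|)^2\le2.$$
Hence $w(M)\le\sqrt2$. The symmetric part of $M$ has norm at most $1$, and the skew-symmetric part has norm at most $w(M)$. □

**Example 2.3.** Let
$$M_0=\begin{bmatrix}0&1+\sqrt2\\1-\sqrt2&0\end{bmatrix}.$$
Then $M_0^2=-I$ and $\mathcal R(M_0)=[-1,1]\cup\{\pm i\}$, so
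$$w_{\mathbb R}(M_0)=1,\qquad w(M_0)=\sqrt2,\qquad\|M_0\|_2=1+\sqrt2.$$
The same values hold for $M_0\oplus0$ of any size, because its compressions are the matrices $G^TM_0G$ with $\|G\|_2\le1$, and Lemma 2.1 applies.

If $x$ is a real unit vector with $x^TM_0x=s$, then
$$\operatorname{Re}\,x^T(I-e^{i\theta}M_0)^{-1}x=\frac12+\frac{s}{2\cos\theta}.$$
Since $s$ can be $\pm1$, the Hermitian part of the resolvent has no integrable lower bound on the unit circle. Moreover, $w_{\mathbb R}\big((M_0-M_0^T)/2\big)=\sqrt2$, so the set of matrices with $w_{\mathbb R}\le1$ is not convex.

## 3 The skew-symmetric part of the resolvent

The next lemma identifies the positivity that survives. Using the forms $u^*Mu$ and $u^TMu$ together is familiar from the theory of real perturbation values [3].

**Lemma 3.1.** *Let $w_{\mathbb R}(M)\le1$, $\zeta\in\mathbb D$, and $R=(I-\zeta M)^{-1}$. If $b\in\mathbb C^n$ is nonzero and $b^TRb=0$, then $\operatorname{Re}(b^*Rb)>0$.*

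*Proof.* Put $u=Rb$, scale $b$ so that $\|u\|=1$, and let $q=u^Tu$. The hypothesis reads $u^T(I-\zeta M)u=0$, that is, $\zeta\,u^TMu=q$. By Lemma 2.1(a), $u$ is not a multiple of a real vector. Hence $|q|<1$ and $Q=[u,\bar u]=WG$, where $W$ is real with orthonormal columns and $G\in\mathbb C^{2\times2}$ is nonsingular. Lemma 2.1(b) gives
$$|u^*Mu|^2-|u^TMu|^2=\det(Q^*MQ)\le\det(Q^*Q)=1-|q|^2 .$$
Therefore $|\zeta\,u^*Mu|^2\le|q|^2+|\zeta|^2(1-|q|^2)<1$. It follows that
$$\operatorname{Re}(b^*Rb)=\operatorname{Re}(u^*b)=1-\operatorname{Re}(\zeta\,u^*Mu)>0.\qquad\square$$

The following proposition is the key to all our results. The parameter $\beta$ will be zero until Section 6.

**Proposition 3.2.** *Let $R(\zeta)=\sum_{j\ge0}R_j\zeta^j$ be analytic in $\mathbb D$, with $R_j\in\mathbb R^{n\times n}$ and $R_0=I$. Let $\beta\ge0$, and assume that*

(i) *$b^TR(\zeta)b\ne0$ for all $\zeta\in\mathbb D$ and all nonzero $b\in\mathbb R^n$;*

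(ii) *if $\frac12\le|\zeta|<1$, $b\in\mathbb C^n$, and $b^TR(\zeta)b=0$, then*
$$\|R(\zeta)b\|^2\operatorname{Re}\big(b^*R(\zeta)b\big)\ge-\beta\,|b^*R(\zeta)b|^2.$$

*Then the following statements hold.*

(a) *For $x,y\in\mathbb R^n$ and $\frac12\le t<1$,*
$$\operatorname{av}_t\big|\operatorname{Im}\,y^T(R-R^T)x\big|\le2(1+\beta)\|x\|\|y\|.$$

(b) *For every real polynomial $g(\zeta)=\sum g_j\zeta^j$,*
$$\Big\|\sum_jg_j(R_j-R_j^T)\Big\|_2\le4(1+\beta)\max_{|\zeta|=1}|\operatorname{Im}g(\zeta)|.$$

*Proof.* (a) The expression $y^T(R-R^T)x$ is bilinear and alternating in $x,y$, so we may take $x,y$ orthonormal. Put $\Phi(\zeta)=[x,y]^TR(\zeta)[x,y]$ and consider the quadratic equation
$$(x+\tau y)^TR(\zeta)(x+\tau y)=\Phi_{11}+(\Phi_{12}+\Phi_{21})\tau+\Phi_{22}\tau^2=0.$$
By (i), its leading coefficient never vanishes and it has no real root. At $\zeta=0$ the roots are $\pm i$. By continuity, for every $\zeta\in\mathbb D$ there is one root $\tau_+(\zeta)$ in the upper half-plane and one root $\tau_-(\zeta)$ in the lower half-plane. The roots are simple, hence analytic in $\zeta$. The analytic functions $h_\pm=\Phi_{21}+\Phi_{22}\tau_\pm$ satisfy
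$$h_\pm(0)=\pm i,\qquad h_++h_-=\Phi_{21}-\Phi_{12}=y^T(R-R^T)x.\tag{3.1}$$

Fix $\zeta$ with $|\zeta|=t$. Let $(\tau,h)$ be either of the pairs $(\tau_\pm,h_\pm)$, and put $b=x+\tau y$. The quadratic equation says that
$$[x,y]^TRb=\Phi\begin{bmatrix}1\\\tau\end{bmatrix}=h\begin{bmatrix}-\tau\\1\end{bmatrix}.$$
Consequently,
$$b^*Rb=-2ih\operatorname{Im}\tau,\qquad\|Rb\|^2\ge|h|^2(1+|\tau|^2)\ge2|h|^2|\operatorname{Im}\tau|.$$
If $h\ne0$, condition (ii) gives $2\operatorname{Im}h\operatorname{Im}\tau\ge-2\beta|\operatorname{Im}\tau|$, and for $h=0$ this is trivial. Thus $\beta+\operatorname{Im}h_+$ and $\beta-\operatorname{Im}h_-$ are both nonnegative on the circle $|\zeta|=t$. By (3.1), their difference is $\operatorname{Im}\,y^T(R-R^T)x$. Their sum is harmonic and has mean value $2(1+\beta)$. This proves (a).

(b) Since all coefficients are real, the orthogonality of the functions $\sin j\theta$ gives
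$$\frac1{2\pi}\int_0^{2\pi}\operatorname{Im}\big(y^T(R-R^T)(te^{i\theta})\,x\big)\operatorname{Im}g(e^{i\theta})\,d\theta=\frac12\sum_jt^jg_j\,y^T(R_j-R_j^T)x.$$
Apply (a), let $t\to1$, and maximize over real unit vectors $x,y$. □

**Corollary 3.3.** *If $w_{\mathbb R}(M)\le1$, then Proposition 3.2 applies to $R(\zeta)=(I-\zeta M)^{-1}$ with $\beta=0$. In particular, for every real polynomial $g$,*
$$\|g(M)-g(M)^T\|_2\le4\max_{|\zeta|=1}|\operatorname{Im}g(\zeta)|.\tag{3.2}$$

*Proof.* Lemma 3.1 gives (ii). It also gives (i), because $b^*Rb=b^TRb$ for real $b$. □

## 4 Bounds for powers and polynomials

To pass from the skew-symmetric part to the whole matrix, we test (3.2) on the singular vectors of a power of largest norm. Extremal vectors are used in a similar way in [4], and the use of several powers of one function is in the spirit of [11].

**Theorem 4.1.** *If $w_{\mathbb R}(M)\le1$, then every real polynomial $p$ satisfies*
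$$\|p(M)\|_2\le(2+\sqrt3)\,\|p\|_{\mathbb D}.$$
*In particular, for every real matrix $M$,*
$$\|M^k\|_2\le(2+\sqrt3)\,w_{\mathbb R}(M)^k,\qquad k=1,2,\ldots\tag{4.1}$$
*Neither inequality holds in general with a constant smaller than $1+\sqrt2$.*

*Proof.* We may assume that $\|p\|_{\mathbb D}<1$, and we must show that $\|p(M)\|_2\le2+\sqrt3$. Since $\rho(p(M))<1$, the maximum $\kappa=\max_{j\ge1}\|p(M)^j\|_2$ is attained, say at $j_0$. Put $f=p^{j_0}$ and $N=f(M)$. Then $\|N\|_2=\kappa$, and $\|N^j\|_2\le\kappa$ for all $j\ge1$. There is nothing to prove if $\kappa\le3$, so assume $\kappa>3$.

Choose real unit vectors with $Nx=\kappa y$ and $N^Ty=\kappa x$, and put $\mu_j=x^TN^jx$. Then $|\mu_j|=\kappa^{-1}|y^TN^{j+1}x|\le1$, and
$$y^T\big(N^j-(N^j)^T\big)x=\kappa\mu_{j-1}-\kappa^{-1}\mu_{j+1},\qquad j\ge1.$$
The polynomial $\phi(\zeta)=(9\zeta+\zeta^3)/8$ satisfies $\operatorname{Im}\phi(e^{i\theta})=(3\sin\theta-\sin^3\theta)/2$. Hence $|\operatorname{Im}\phi|\le1$ on $\overline{\mathbb D}$. Applying (3.2) to $g=\phi\circ f$, we get
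$$4\ge\frac98\Big(\kappa-\frac{\mu_2}\kappa\Big)+\frac18\Big(\kappa\mu_2-\frac{\mu_4}\kappa\Big)=\frac{9\kappa}8+\frac{\mu_2}8\Big(\kappa-\frac9\kappa\Big)-\frac{\mu_4}{8\kappa}\ge\kappa+\frac1\kappa.$$
The last step uses $\kappa>3$, $\mu_2\ge-1$, and $\mu_4\le1$. Therefore $\kappa\le2+\sqrt3$. Inequality (4.1) follows by scaling, and the lower bound follows from Example 2.3. □

**Remark 4.2.** A complex polynomial can be written as $p_1+ip_2$ with real polynomials $p_1,p_2$, where $p_1(z)=(p(z)+\overline{p(\bar z)})/2$. On a domain symmetric about the real axis, neither has a larger norm than $p$. Bounds for real polynomials therefore extend to complex ones with twice the constant.

## 5 Similarity to a contraction

A dimension-free bound for scalar polynomials does not in general give a dimension-free similarity to a contraction [16]. We need one more consequence of Lemma 3.1: the Hermitian part of the resolvent fails to be positive in at most one direction.

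**Lemma 5.1.** *Let $w_{\mathbb R}(M)\le1$ and $R(\zeta)=(I-\zeta M)^{-1}$. Let $U,V\in\mathbb R^{n\times n}$ satisfy $\|U\|_F=\|V\|_F=1$, and assume that $U^TR(\zeta)U$ and $V^TR(\zeta)V$ have positive semidefinite Hermitian parts for all $\zeta\in\mathbb D$. Then*
$$N(\zeta)=\tfrac12\operatorname{Im}\big(V^T(R(\zeta)-R(\zeta)^T)U\big)$$
*satisfies $\operatorname{av}_t\|N\|_*\le3$ for $\frac12\le t<1$.*

*Proof.* We estimate the two largest singular values of $N$ separately from the others.

Let $\xi,\eta\in\mathbb R^n$ be independent standard Gaussian vectors. For fixed $\zeta$, rotational invariance gives
$$\mathbb E|\xi^TN\eta|=\sqrt{2/\pi}\;\mathbb E\|N\eta\|\ge\sqrt{2/\pi}\;\mathbb E\|(\sigma_1\eta_1,\sigma_2\eta_2)\|\ge\frac{\sigma_1+\sigma_2}2 ,$$
where $\sigma_j=\sigma_j(N)$. For the last step, average with the expression in which $\sigma_1$ and $\sigma_2$ are exchanged, and use the triangle inequality and $\mathbb E\|(\eta_1,\eta_2)\|=\sqrt{\pi/2}$. By Corollary 3.3 and Proposition 3.2(a), $\operatorname{av}_t|\xi^TN\eta|\le\|V\xi\|\|U\eta\|$. The expectation of the right-hand side is at most $\|V\|_F\|U\|_F=1$. Hence
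$$\operatorname{av}_t\big(\sigma_1(N)+\sigma_2(N)\big)\le2.\tag{5.1}$$

Every two-dimensional subspace of $\mathbb C^n$ contains a nonzero $b$ with $b^TRb=0$. By Lemma 3.1, $R+R^*$ therefore has at most one negative eigenvalue. The same is true of
$$G=\begin{bmatrix}G_{11}&G_{21}^*\\G_{21}&G_{22}\end{bmatrix}=\tfrac12[U,V]^T(R+R^*)[U,V].$$
The diagonal blocks of $G$ are positive semidefinite, and $\operatorname{Im}G_{21}=N$. We claim that
$$\sum_{j\ge3}\sigma_j(N)\le\sqrt{\operatorname{tr}G_{11}\operatorname{tr}G_{22}}.\tag{5.2}$$

By passing to $G+\epsilon I$ and letting $\epsilon\to0$, we may assume that the diagonal blocks are positive definite. Put $E=G_{22}^{-1/2}G_{21}G_{11}^{-1/2}$. Then $G$ is congruent to a matrix with eigenvalues $1\pm\sigma_j(E)$, so $\sigma_2(E)\le1$. Thus $E$ is the sum of a contraction and a matrix of rank at most one. Consequently, $G_{21}$ is the sum of a matrix of trace norm at most $\|G_{22}^{1/2}\|_F\|G_{11}^{1/2}\|_F$ and a matrix of rank at most one. Taking the entrywise imaginary part does not increase the trace norm and at most doubles the rank. This proves (5.2).

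The right-hand side of (5.2) is at most $\frac12\operatorname{tr}G$, a harmonic function with value $1$ at the origin. Combining this with (5.1) completes the proof. □

The proof of the next theorem starts from an optimal similarity, as in [14]. We use the matrix-valued von Neumann inequality [15]: if $F(\zeta)=\sum F_j\zeta^j$ is analytic in $\mathbb D$ with $\|F(\zeta)\|_2\le1$, and if $\|T\|_2\le1$ and $\rho(T)<1$, then $\|\sum F_j\otimes T^j\|_2\le1$.

**Theorem 5.2.** *For every real matrix $M$ there is a real symmetric positive definite matrix $S$ such that*
$$\|SMS^{-1}\|_2\le w_{\mathbb R}(M),\qquad\|S\|_2\|S^{-1}\|_2\le6+\sqrt{37}.$$
*The constant cannot be replaced by one smaller than $1+\sqrt2$.*

*Proof.* The lower bound follows from Example 2.3. By scaling and compactness, it suffices to assume $w_{\mathbb R}(M)<1$ and to find $S$ with the stated condition number and $\|SMS^{-1}\|_2\le1$.

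Consider the problem of minimizing $\gamma$ over real symmetric matrices $P$ subject to
$$I\preceq P\preceq\gamma I,\qquad M^TPM\preceq P.$$
Since $\rho(M)<1$, the matrix $2\sum_j(M^j)^TM^j$ is strictly feasible for large $\gamma$. The minimum $\gamma=\kappa^2$ is attained at some $P$. Put $S=P^{1/2}$ and $T=SMS^{-1}$. Then $\|T\|_2\le1$ and $\|S\|_2\|S^{-1}\|_2\le\kappa$, and it remains to bound $\kappa$.

By strict feasibility, there are real positive semidefinite Lagrange multipliers $\Lambda_+,\Lambda_-,\Lambda_0$ with
$$\operatorname{tr}\Lambda_+=1,\qquad\Lambda_0+\Lambda_-=M\Lambda_0M^T+\Lambda_+,\tag{5.3}$$
$$P\Lambda_+=\kappa^2\Lambda_+,\qquad P\Lambda_-=\Lambda_-,\qquad\operatorname{tr}\big((P-M^TPM)\Lambda_0\big)=0.$$
Multiplying the matrix equation in (5.3) by $P$ and taking traces gives $\operatorname{tr}\Lambda_-=\kappa^2$. Put $U=\Lambda_+^{1/2}$, $V=\kappa^{-1}\Lambda_-^{1/2}$, and $L=\Lambda_0^{1/2}$. Then $\|U\|_F=\|V\|_F=1$, $SU=\kappa U$, and $SV=V$. Hence
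$$U^TM^jU=U^TT^jU,\qquad V^TM^jV=V^TT^jV,\qquad V^T(M^j)^TU=\kappa^{-1}V^T(T^j)^TU.\tag{5.4}$$
The Hermitian part of $(I-\zeta T)^{-1}$ is positive definite for $\zeta\in\mathbb D$. The first two identities therefore show that Lemma 5.1 applies to $U$ and $V$.

Next, we use the standard realization argument. By (5.3), there is a real orthogonal matrix $O=(O_{ij})_{i,j=1,2}$ with $[L,\kappa V]=[ML,U]\,O$. Iterating the first block column, $L=MLO_{11}+UO_{21}$, and inserting the result into the second gives
$$\kappa V=\sum_{j\ge0}M^jUF_j,\qquad F(\zeta)=\sum_{j\ge0}F_j\zeta^j=O_{22}+\zeta O_{21}(I-\zeta O_{11})^{-1}O_{12}.$$
For a vector $v$ and $h=(I-\zeta O_{11})^{-1}O_{12}v$, the matrix $O$ maps $(\zeta h,v)$ to $(h,F(\zeta)v)$. Hence $\|F(\zeta)\|_2\le1$ in $\mathbb D$.

We now have $\sum_j\operatorname{tr}(V^TM^jUF_j)=\kappa$. By von Neumann's inequality, the map $Y\mapsto\sum_j(T^j)^TYF_j$ is a contraction in the Frobenius norm. The last identity in (5.4) thus gives $\sum_j\operatorname{tr}(V^T(M^j)^TUF_j)\le\kappa^{-1}$. With $N$ as in Lemma 5.1, we conclude that
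$$\kappa-\kappa^{-1}\le\sum_{j\ge1}\operatorname{tr}\Big(V^T\big(M^j-(M^j)^T\big)UF_j\Big)=4\lim_{t\to1}\operatorname{av}_t\operatorname{tr}(N\operatorname{Im}F)\le12.$$
Here the equality follows from the orthogonality of the functions $\sin j\theta$, the series being absolutely convergent because $\rho(M)<1$. The final inequality follows from Lemma 5.1 and $\|\operatorname{Im}F\|_2\le1$. Therefore $\kappa\le6+\sqrt{37}$. □

## 6 Enclosures other than disks

For a general domain, the positivity in Lemma 3.1 is replaced by the following estimate. The first condition in (6.1) says that a disk of radius $1/(2L)$, whose boundary passes through $z$, has no Ritz value in its interior.

**Lemma 6.1.** *For all $L,D>0$ there is $\beta_0=\beta_0(L,D)$ with the following property. Suppose that $\mathcal R(M)$ has diameter at most $D$, that $z\notin\mathcal R(M)$, and that $|\nu|=1$, with*
$$\operatorname{Re}\big(\bar\nu(z-\lambda)\big)\ge-L|z-\lambda|^2\quad\text{for all }\lambda\in\mathcal R(M),\qquad|\operatorname{Im}\nu|\le L|\operatorname{Im}z|.\tag{6.1}$$
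*If a unit vector $u\in\mathbb C^n$ satisfies $u^T(zI-M)u=0$, then $\varepsilon=u^*(zI-M)u$ satisfies $\operatorname{Re}(\bar\nu\varepsilon)\ge-\beta_0|\varepsilon|^2$.*

*Proof.* Subscripts $1$ and $2$ denote real and imaginary parts. By conjugation, we may assume $z_2\ge0$. After multiplying $u$ by a unimodular number, $q=u^Tu$ lies in $[0,1]$. If $q=1$, then $u$ is real and $z=u^TMu\in\mathcal R(M)$, which is excluded. Thus $\delta=1-q^2>0$.

We have $u^TMu=qz$ and $u^*Mu=z-\varepsilon$. The Rayleigh quotient of the real vector $\operatorname{Re}(e^{i\varphi/2}u)$ is therefore
$$z_1-\frac{\varepsilon_1+qz_2\sin\varphi}{1+q\cos\varphi}\in\mathcal R(M).\tag{6.2}$$
Comparing the two values with $\cos\varphi=-q$ gives
$$2qz_2\le D\sqrt\delta.\tag{6.3}$$
Now insert (6.2) with $\varphi=\pm\pi/2$ into (6.1). This gives
$$\nu_1(\varepsilon_1\pm qz_2)+\nu_2z_2\ge-L(|\varepsilon|+2z_2)^2.$$
Choosing the sign opposite to that of $\nu_1$ and using $|\nu_2|\le Lz_2$, we obtain
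$$\operatorname{Re}(\bar\nu\varepsilon)\ge|\nu_1|\,qz_2-2L(|\varepsilon|+2z_2)^2.\tag{6.4}$$

If $|\varepsilon|\ge z_2$, then (6.4) proves the claim with constant $18L$. If $|\varepsilon|<z_2\le1/(72L)$ and $q\ge\frac12$, then $|\nu_1|\ge\frac12$, and the right-hand side of (6.4) is at least $z_2(\frac14-18Lz_2)\ge0$. In all remaining cases, $z_2>0$ and, by (6.3),
$$\delta\ge\delta_0:=\min\{3/4,\,(72LD)^{-2}\}.$$
If moreover $|\varepsilon|\ge\delta z_2/2$, then (6.4) proves the claim with constant $2L(1+4/\delta_0)^2$.

It remains to consider the case in which $e=\varepsilon/\delta$ satisfies $|e|<z_2/2$. With $Q=[u,\bar u]$, the Ritz values on the real plane spanned by $\operatorname{Re}u$ and $\operatorname{Im}u$ are the zeros of
$$\begin{aligned}\det\big(Q^*(\lambda I-M)Q\big)&=(\lambda-z+\varepsilon)(\lambda-\bar z+\bar\varepsilon)-q^2(\lambda-z)(\lambda-\bar z)\\&=\delta\big[(\lambda-z_1+e_1)^2+(z_2-e_2)^2-q^2|e|^2\big].\end{aligned}$$
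One zero is $\lambda=z-e-is$, where
$$s=(z_2-e_2)-\sqrt{(z_2-e_2)^2-q^2|e|^2},\qquad0\le s\le\frac{2|e|^2}{z_2}\le|e|.$$
For this $\lambda$, (6.1) gives $\operatorname{Re}(\bar\nu e)+\nu_2s\ge-4L|e|^2$. Since $|\nu_2s|\le2L|e|^2$, it follows that $\operatorname{Re}(\bar\nu\varepsilon)\ge-(6L/\delta_0)|\varepsilon|^2$. □

We apply Proposition 3.2 to the generating function of the Faber polynomials. For the field of values, this function was used by Beckermann [1].

**Theorem 6.2.** *Let $\Omega\subset\mathbb C$ be a bounded Jordan domain with regular real-analytic boundary, symmetric about the real axis. There is a constant $K_\Omega$, depending only on $\Omega$, such that*
$$\|p(M)\|_2\le K_\Omega\,\|p\|_\Omega$$
*for every polynomial $p$ and every real matrix $M$, of any size, with $\mathcal R(M)\subseteq\overline\Omega$.*

*Proof.* All constants below depend only on $\Omega$. By Remark 4.2, we may assume that $p$ is real. Let $\psi$ map $\{|\omega|>1\}$ conformally onto $\mathbb C\setminus\overline\Omega$, with $\psi(\infty)=\infty$ and $\psi'(\infty)>0$. Its Laurent coefficients are real, and it extends univalently to $|\omega|>t_0$ for some $t_0<1$. Define
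$$R(\zeta)=\omega\psi'(\omega)\big(\psi(\omega)I-M\big)^{-1}=\sum_{j\ge0}R_j\zeta^j,\qquad\omega=1/\zeta.$$
This function is analytic in $\mathbb D$, the $R_j$ are real, and $R_0=I$.

We verify the hypotheses of Proposition 3.2. Let $\zeta\ne0$ and $z=\psi(\omega)$, and suppose that $b\ne0$ satisfies $b^TR(\zeta)b=0$. Scale $b$ so that $u=(zI-M)^{-1}b$ is a unit vector. Then $u^T(zI-M)u=0$.

If $b$ is real, then $b=(zI-M)u$ is orthogonal to $\operatorname{Re}u$ and $\operatorname{Im}u$. This makes $z$ a Ritz value on their span, contradicting $z\notin\overline\Omega$. Hence (i) holds.

For (ii), let $1<|\omega|\le2$ and $\nu=\omega\psi'(\omega)/|\omega\psi'(\omega)|$. This is the outer normal at $z$ of the level curve through $z$. The level curves with $1\le|\omega|\le2$ form a compact smooth family, so they have exterior tangent disks of a common radius. Moreover, $\nu$ is a Lipschitz function of $z$ on the closed ring that they fill, and $\nu(\bar z)=\overline{\nu(z)}$. Both conditions in (6.1) therefore hold with $L$ depending only on $\Omega$. Since $b^*R(\zeta)b=\omega\psi'(\omega)\bar\varepsilon$ and $\|R(\zeta)b\|=|\omega\psi'(\omega)|$, Lemma 6.1 gives (ii) with
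$$\beta=\beta_0\max_{1\le|\omega|\le2}|\omega\psi'(\omega)|.$$

Write $p\circ\psi=g+h$, where $g(\omega)=\sum g_j\omega^j$ is a real polynomial and $h$ vanishes at infinity. Cauchy's formula on a level curve gives $p(M)=\sum_jg_jR_j$. For $|\omega|>1$, Cauchy's theorem also gives
$$h(\omega)=\frac1{2\pi i}\oint_{|\xi|=1}p(\psi(\xi))\left[\frac{\psi'(\xi)}{\psi(\xi)-\psi(\omega)}-\frac1{\xi-\omega}\right]d\xi .$$
The kernel in brackets is analytic for $|\xi|,|\omega|>t_0$, because $\psi$ is univalent there. Hence $\|g\|_{\mathbb D}\le c_1\|p\|_\Omega$. Proposition 3.2(b) now yields
$$\|p(M)-p(M)^T\|_2\le c_2\|p\|_\Omega\quad\text{for all real polynomials }p.$$

Finally, let $\|p\|_\Omega<1$. Then $\rho(p(M))<1$, so among the matrices $p(M)^j$, $j\ge1$, there is one, $N$, of largest norm $\kappa$. We have
$$\kappa^2=\|NN^T\|_2\le\|N^2\|_2+\|N\|_2\|N-N^T\|_2\le\kappa+c_2\kappa.$$
Thus $\|p(M)\|_2\le\kappa\le1+c_2$. □

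**Remark 6.3.** In contrast with Crouzeix's inequality, the constant must depend on the domain, even among ellipses. The matrix $M=\left[\begin{smallmatrix}0&2\\0&0\end{smallmatrix}\right]$ has $\mathcal R(M)=[-1,1]$. For odd $k$, the Chebyshev polynomial $T_k$ satisfies $\|T_k(M)\|_2=2k$. On the ellipse with foci $\pm1$ and sum of semiaxes $1+1/k$, we have $|T_k|\le(1+1/k)^k<3$. The constant of that ellipse therefore exceeds $2k/3$.

## 7 Consequences for the T-Sylvester equation

We return to (1.1), with $M=AB^{-T}$. Given a real subspace $\mathbb W$ with orthonormal basis $W$, the method of [9] seeks an approximation
$$\widehat X=B^{-T}WYW^T\quad\text{with}\quad W^T(A\widehat X+\widehat X^TB-C)W=0.\tag{7.1}$$
For $C=C_1C_2^T$, the $m$th spaces of both the block Krylov method and the extended Krylov method [9, Algorithms 1 and 2] contain
$$\mathcal K_m=\operatorname{range}\big[\,[C_1,C_2],\ M[C_1,C_2],\ \ldots,\ M^{m-1}[C_1,C_2]\,\big].$$

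**Theorem 7.1.** *Let $B$ be nonsingular, assume that $\varrho=w_{\mathbb R}(AB^{-T})<1$, and put $K=2+\sqrt3$. Then the following statements hold.*

(a) *Equation (1.1) and, for every $\mathbb W$, problem (7.1) have unique solutions. Both $\|B^TX\|_F$ and $\|B^T\widehat X\|_F$ are at most $K^2\|C\|_F/(1-\varrho)$.*

(b) *If $C=C_1C_2^T$ and $\mathbb W\supseteq\mathcal K_m$, then*
$$\|B^T(X-\widehat X)\|_F\le\frac{2K^2\varrho^{2m-1}}{1-\varrho}\,\|C\|_F.$$

*Proof.* With $Z=B^TX$, equation (1.1) becomes $Z=C^T-Z^TM^T$. By (4.1), the $\ell$th power of the map $Z\mapsto-Z^TM^T$ has norm at most $K^2\varrho^\ell$. The solution is therefore unique, and it is given by $Z=\sum_{\ell\ge0}Z_\ell$, where
$$Z_{2j}=M^jC^T(M^j)^T,\qquad Z_{2j+1}=-M^jC(M^{j+1})^T,\qquad\|Z_\ell\|_F\le K^2\varrho^\ell\|C\|_F.$$
Problem (7.1) is the same equation for $Y$, with $M$ and $C$ replaced by $H=W^TMW$ and $W^TCW$. Since $\mathcal R(H)\subseteq\mathcal R(M)$, the terms of the series $Y=\sum Y_\ell$ obey the same bounds. This proves (a).

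If $\mathbb W\supseteq\mathcal K_m$, then $WH^jW^TC_i=M^jC_i$ for $j\le m-1$ and $i=1,2$. Hence $WY_\ell W^T=Z_\ell$ for $\ell\le2m-2$. Summing the two tails proves (b). □

The factor $\varrho^{2m-1}$ cannot be improved in general. To see this, take $B=I$, let $A$ be $\varrho$ times the cyclic shift of order $n>m$, and let $C=e_1e_1^T$ and $\mathbb W=\mathcal K_m$. The $(m,m+1)$ entry of $X$ has modulus at least $\varrho^{2m-1}$, while that of $\widehat X$ is zero.

The hypothesis of Theorem 7.1 says exactly that every compression of $M$ to a real subspace has its spectrum in $\mathbb D$. It is strictly weaker than the hypothesis $w(M)<1$ of [9, Theorem 4.1]. By Example 2.3, it holds and the latter fails for all real matrices sufficiently close to $\varrho M_0\oplus0$, whenever $1/\sqrt2<\varrho<1$.

## 8 Conclusions and future work

For a real matrix, the Ritz values on real lines and planes control powers and polynomials independently of the dimension. For disks centered at the origin, this gives real counterparts of the theorems of Berger and of Okubo and Ando, with explicit constants that are necessarily larger than $2$. For symmetric Jordan domains with analytic boundary, it gives a polynomial bound that does not require convexity.

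We have not determined the optimal constants. That of Theorem 4.1 lies in $[1+\sqrt2,\,2+\sqrt3]$, and that of Theorem 5.2 lies in $[1+\sqrt2,\,6+\sqrt{37}]$. Proposition 2.2 shows that $1+\sqrt2$ is optimal for the first power of $M$, and we know of no matrix that requires more in either theorem. Extending Theorem 6.2 to domains with corners and to matrix-valued polynomials is also left open.
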